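# An elementary proof of the optimality conditions for linear complementarity problems with separate Gaussian chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion and Schmidt (2026) relax a random linear complementarity problem by chance constraints and minimize the relaxation parameter. Their analysis culminates in necessary and sufficient optimality conditions for the model with separate chance constraints. We give a short, self-contained proof under their assumptions: a known positive definite matrix, a regular Gaussian vector, probability levels $p_1>1/2$ and $p_2\ge 1/2$, and a nonzero candidate point. The proof needs no subdifferential calculus, Slater point, or Karush–Kuhn–Tucker theorem, and it yields the multiplier explicitly. One correction is required. If the candidate has zero components, the stationarity equation of the original preprint must be replaced by a complementarity condition, as a Cournot duopoly shows.

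## 1. Introduction

Linear complementarity problems (LCPs) describe equilibria in markets, games, and mechanics (Cottle et al. 2009). Uncertain LCP data have been treated by expected residual minimization (Chen and Fukushima 2005), by robust optimization (Xie and Shanbhag 2016), and by individual chance constraints (Drnach et al. 2022). Joint chance constraints were brought to LCPs by Henrion and Schmidt (2026), whom we cite as HS. All statements about HS refer to their preprint of March 5, 2026.

We regard Theorem 20 of HS, on optimality conditions, as their main theorem, since it draws on their results on existence, convexity, and differentiability. Their proof is the only one we know, and it imports four results. Prékopa's theorem (Prékopa 1995, Theorem 10.2.1) provides convexity. A theorem of van Ackooij and Henrion (2017), obtained through Clarke subdifferentials, provides the gradient formula. Lemma 3.1.3 of Cottle et al. (2009) leads to a Slater point. Finally, the Karush–Kuhn–Tucker (KKT) theorem provides the multiplier.

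Gradient formulae of the kind needed here have a longer history. For integrals over the sphere, see also Royset and Polak (2007) and Hantoute et al. (2019). The latter treat much more general inequalities by working with the distance to the boundary along a ray, so that rays of infinite length need separate estimates. Conditioning gives a different type of formula; see Henrion and Möller (2012) and the short argument of Mulgund (2026, Lemma 3.1) for fixed normals and distinct hyperplanes. In convex geometry, it is customary to write a radial function as the reciprocal of the support function of the polar body; see, e.g., Huang et al. (2016). We borrow this device.

Our proof invokes none of the four results above. Its tools are calculus, Fubini's theorem, and dominated convergence. The contributions are as follows.

(i) We obtain the spherical gradient formula by differentiating once under the integral sign. In terms of the reciprocal radius, infinite rays need no separate estimates (Section 5).

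(ii) We write the multiplier down and verify it directly (Section 6). Two observations replace the Slater point and the KKT theorem. First, the objective increases strictly along the ray through the candidate. Second, the gradient of the chance constraint is $M^\top w$, where $M$ is the LCP's matrix and $0\ne w\ge0$, so that $w$ itself is an admissible ascent direction.

(iii) We show that the necessity part of Theorem 20 of HS fails as printed, because the multipliers of the sign constraints are missing (Section 7). Our Theorem 7 contains the printed sufficiency part in full and the printed necessity part for positive candidates. It gives the correct condition in the remaining cases.

Log-concavity is proved in Section 4 by a classical argument on intervals, for which we claim no novelty. Section 3, which the main proof does not use, gives one short proof of both existence theorems of HS for positive definite $M$.

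## 2. Problem Statement

### 2.1. Chance-Constrained LCPs

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for a vector $z$ with

$$0\le z\perp q+Mz\ge0. \tag{1}$$

Vector inequalities are componentwise, and $x\perp y$ means $x^\top y=0$. We write $A_j$ for the $j$th row of a matrix $A$, $e_j$ for the $j$th unit vector, and $\Phi$ for the standard normal distribution function.

Throughout, $M$ is deterministic and $q$ is replaced by a random vector $q^\xi$. Relaxing the orthogonality in (1) by a parameter $\rho$ leads to the probability functions

$$
\begin{aligned}
\varphi(z,\rho)&:=\mathbb P\big(q^\xi+Mz\ge0,\ z^\top(q^\xi+Mz)\le\rho\big),\\
\varphi_1(z)&:=\mathbb P\big(q^\xi+Mz\ge0\big),\\
\varphi_2(z,\rho)&:=\mathbb P\big(z^\top(q^\xi+Mz)\le\rho\big).
\end{aligned}
$$

**Assumption 1.** *The matrix $M$, not necessarily symmetric, is positive definite: there is $m>0$ with $z^\top Mz\ge m\|z\|^2$ for all $z$.*

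**Assumption 2.** *We have $q^\xi\sim\mathcal N(\mu,\Sigma)$, where $\Sigma=LL^\top$ with an invertible matrix $L$.*

### 2.2. The Optimization Problems

For levels $p,p_1,p_2\in(0,1)$, the joint model is

$$\min_{z\ge0,\ \rho\ge0}\ \rho\quad\text{s.t.}\quad\varphi(z,\rho)\ge p, \tag{2}$$

and the separate model is

$$\min_{z\ge0,\ \rho\ge0}\ \rho\quad\text{s.t.}\quad\varphi_1(z)\ge p_1,\quad\varphi_2(z,\rho)\ge p_2. \tag{3}$$

Under Assumption 2, put

$$b(z):=\mu+Mz,\qquad f(z):=\Phi^{-1}(p_2)\sqrt{z^\top\Sigma z}+z^\top b(z).$$

For $z\ne0$, we have

$$\nabla f(z)=\Phi^{-1}(p_2)\frac{\Sigma z}{\sqrt{z^\top\Sigma z}}+\mu+(M+M^\top)z. \tag{4}$$

Like HS, we use two standard facts. The variable $z^\top(q^\xi+Mz)$ is normal with mean $z^\top b(z)$ and variance $z^\top\Sigma z$, and it vanishes if $z=0$. This gives the deterministic equivalent (Kataoka 1963)

$$\varphi_2(z,\rho)\ge p_2\iff f(z)\le\rho. \tag{5}$$

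Moreover, $\varphi_1(z)\le\Phi\big(b_j(z)/\sqrt{\Sigma_{jj}}\big)$ for each $j$, so that

$$\varphi_1(z)>1/2\implies b(z)>0. \tag{6}$$

## 3. Existence of Solutions

The next result contains Theorems 10 and 11 of HS, without the support assumption of the latter. A single ball of large probability gives both feasibility and boundedness.

**Theorem 1.** *Under Assumption 1, Problems (2) and (3) have solutions for every distribution of $q^\xi$ and all $p,p_1,p_2\in(0,1)$.*

*Proof.* Let $\mathbf 1$ be the vector of ones and $(\cdot)_+$ the componentwise positive part. The continuous coercive function $\|(\mathbf 1-Mz)_+\|^2+m\|z\|$ has a minimizer $d$ on $\{z\ge0\}$. Taking the right derivative at $d$ in the direction $u:=(\mathbf 1-Md)_+\ge0$ gives

$$0\le-2u^\top Mu+m\|u\|\le m\|u\|(1-2\|u\|).$$

Hence $\|u\|\le1/2$, and so $Md\ge\mathbf 1/2$.

Choose $r>0$ such that the probability of $E:=\{\|q^\xi\|\le r\}$ exceeds each of $p,p_1,p_2,1-p,1-p_2$. For $z^0:=2rd$ and $\rho^0:=r\|z^0\|+(z^0)^\top Mz^0$, all random inequalities hold on $E$. Thus $(z^0,\rho^0)$ is feasible for both problems.

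If $(z,\rho)$ is feasible for either problem, the event $\{z^\top(q^\xi+Mz)\le\rho\}$ meets $E$, whence $m\|z\|^2-r\|z\|\le\rho$. The feasible points with $\rho\le\rho^0$ therefore form a nonempty bounded set. This set is closed: the indicators of the events defining $\varphi,\varphi_1,\varphi_2$ are upper semicontinuous in $(z,\rho)$, and by Fatou's lemma so are their expectations. Hence the minimum is attained. □

## 4. Convexity

A distribution function arises from its density by $n$ integrations over half-lines, so it suffices to study one such integration. We use the level-set argument of Henstock and Macbeath (1953) and Brascamp and Lieb (1976), which here involves only intervals.

**Lemma 2.** *Let $g:\mathbb R^n\to(0,\infty)$ be bounded and log-concave, and let $e\in\mathbb R^n$. If $G(x):=\int_0^\infty g(x-te)\,\mathrm dt$ is finite for all $x$, then $G$ is log-concave.*

*Proof.* Fix $x_0,x_1\in\mathbb R^n$ and $\theta\in(0,1)$, and let $x_\theta:=(1-\theta)x_0+\theta x_1$. Put $S_i:=\sup_{t\ge0}g(x_i-te)$ for $i=0,1$, and $S_\theta:=S_0^{1-\theta}S_1^\theta$. For $s\in(0,1)$ and $i\in\{0,\theta,1\}$, consider

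$$I_i(s):=\{t\ge0\mid g(x_i-te)>sS_i\}.$$

By log-concavity, these sets are intervals and $I_\theta(s)\supseteq(1-\theta)I_0(s)+\theta I_1(s)$. As $I_0(s)$ and $I_1(s)$ are nonempty, the lengths satisfy $|I_\theta(s)|\ge(1-\theta)|I_0(s)|+\theta|I_1(s)|$. Integration over $s$ and the inequality of arithmetic and geometric means give

$$\frac{G(x_\theta)}{S_\theta}\ge\int_0^1|I_\theta(s)|\,\mathrm ds\ge(1-\theta)\frac{G(x_0)}{S_0}+\theta\frac{G(x_1)}{S_1}\ge\frac{G(x_0)^{1-\theta}G(x_1)^\theta}{S_\theta}.\qquad\square$$

**Proposition 3.** *Under Assumption 2, $\varphi_1$ is positive and log-concave. If, in addition, $M$ is positive semidefinite and $p_2\ge1/2$, then $f$ is convex.*

*Proof.* The density $g_0$ of $-q^\xi$ is positive, bounded, and log-concave. For $k=1,\dots,n$, let $g_k(x):=\int_0^\infty g_{k-1}(x-te_k)\,\mathrm dt$. Each $g_k$ is positive. It is bounded by the maximum of the Gaussian marginal density of the last $n-k$ coordinates, or by $1$ if $k=n$. By Lemma 2, all $g_k$ are log-concave, and hence so is $\varphi_1(z)=g_n(Mz)$. The function $f$ is a nonnegative multiple of the norm $\|L^\top z\|$ plus a convex quadratic function. □

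Together with (5), this also proves Theorem 13 of HS.

## 5. Differentiability and Gradient Formulae

Let $\zeta\sim\mathcal N(0,I_n)$. Polar coordinates show that $\|\zeta\|$ and $\zeta/\|\zeta\|$ are independent. The former has the density $\chi(r)=C_nr^{n-1}e^{-r^2/2}$ on $(0,\infty)$. The latter has the uniform distribution $\nu$ on the unit sphere $\mathbb S^{n-1}$.

**Lemma 4.** *Let $c_1,\dots,c_k$ be $C^1$ maps from a neighborhood of $\bar x\in\mathbb R^\ell$ to $\mathbb R^n$ with pairwise distinct values at $\bar x$. Put $\sigma(x,v):=\max_jc_j(x)^\top v$. Then $\psi(x):=\mathbb P(\sigma(x,\zeta)\le1)$ is $C^1$ near $\bar x$, and*

$$\nabla\psi(\bar x)=-\int_{\{\sigma(\bar x,v)>0\}}\kappa(v)^2\chi(\kappa(v))\,\nabla_x\big[c_{j(v)}(x)^\top v\big]_{x=\bar x}\,\mathrm d\nu(v). \tag{7}$$

*Here $\kappa(v):=1/\sigma(\bar x,v)$, and $j(v)$ is the $\nu$-almost surely unique index attaining $\sigma(\bar x,v)$.*

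*Proof.* Let $H(s):=\mathbb P(s\|\zeta\|\le1)$. For $s\le0$, we have $H(s)=1$. For $s>0$, we have $H(s)=\int_0^{1/s}\chi(r)\,\mathrm dr$ and $H'(s)=-s^{-2}\chi(1/s)$, which tend to $1$ and $0$, respectively, as $s\downarrow0$. Thus $H$ is $C^1$ on all of $\mathbb R$. By independence,

$$\psi(x)=\int_{\mathbb S^{n-1}}H(\sigma(x,v))\,\mathrm d\nu(v).$$

On a small ball around $\bar x$, the $c_j(x)$ remain distinct and the integrand is Lipschitz in $x$, uniformly in $v$. Fix $x$ inside this ball. Ties in the maximum occur only for $v$ in the hyperplanes $(c_i(x)-c_j(x))^\perp$, $i\ne j$, which are $\nu$-null. For every other $v$, the maximizing index is constant near $x$, so the integrand is $C^1$ near $x$.

The Lipschitz constant bounds both the difference quotients and the gradients of the integrand. Dominated convergence therefore allows us to take partial derivatives under the integral, which gives (7). Applied along any sequence converging to $x$, with countably many null sets discarded, it also shows that these derivatives are continuous. □

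**Theorem 5.** *Let Assumption 2 hold and let $\varphi_1(\bar z)>1/2$. Then $\varphi_1$ is $C^1$ near $\bar z$, and*

$$\nabla\varphi_1(\bar z)=-\int_{\{J^*(v)\ne\emptyset\}}\frac{\chi(\kappa(v))}{L_{j(v)}v}\,M_{j(v)}^\top\,\mathrm d\nu(v), \tag{8}$$

*where*

$$J^*(v):=\{j\mid L_jv<0\},\qquad\kappa(v):=\min_{j\in J^*(v)}\frac{-b_j(\bar z)}{L_jv},$$

*and $j(v)$ attains the minimum. In particular, $\nabla\varphi_1(\bar z)=M^\top w$ for some $w\ge0$ with $w\ne0$.*

*Proof.* By (6), $b(z)>0$ near $\bar z$. Write $q^\xi=\mu+L\zeta$ and $c_j(z):=-L_j^\top/b_j(z)$. Then $q^\xi+Mz\ge0$ means that $c_j(z)^\top\zeta\le1$ for all $j$. The $c_j(\bar z)$ are distinct because $L$ is invertible, so Lemma 4 applies. Its domain of integration, $\kappa(v)$, and $j(v)$ are those of the present statement. For $j=j(v)$,

$$\kappa(v)^2\,\nabla_z\big[c_j(z)^\top v\big]_{z=\bar z}=\frac{b_j(\bar z)^2}{(L_jv)^2}\cdot\frac{L_jv}{b_j(\bar z)^2}\,M_j^\top=\frac{M_j^\top}{L_jv},$$

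which proves (8). The last claim holds with

$$w:=\int_{\{J^*(v)\ne\emptyset\}}\frac{\kappa(v)\chi(\kappa(v))}{b_{j(v)}(\bar z)}\,e_{j(v)}\,\mathrm d\nu(v).$$

Indeed, the scalar factor is positive and bounded, and the domain contains the hemisphere $\{L_1v<0\}$. □

**Remark 6.** Although we do not need it below, Lemma 4 also gives the formula of HS (Theorem 19) for $\varphi$ at points with $0\ne\bar z\ge0$ and $\varphi(\bar z,\bar\rho)>1/2$. There, $\varphi_1$ and $\varphi_2$ exceed $1/2$, so that $b(\bar z)>0$ and $\bar\rho>\bar z^\top b(\bar z)$. Add the map

$$c_{n+1}(z,\rho):=\frac{L^\top z}{\rho-z^\top b(z)}.$$

Since $\bar z\ge0$, its value differs from each $c_j(\bar z)=-L^\top e_j/b_j(\bar z)$. With $\kappa(v)$ and $j(v)$ now referring to all $n+1$ maps, the integrand in (7) is

$$\frac{\chi(\kappa(v))}{L_{j(v)}v}\begin{pmatrix}M_{j(v)}^\top\\0\end{pmatrix}\quad\text{or}\quad\frac{\chi(\kappa(v))}{\bar z^\top Lv}\begin{pmatrix}\kappa(v)Lv+\mu+(M+M^\top)\bar z\\-1\end{pmatrix},$$

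according to whether $j(v)\le n$ or $j(v)=n+1$.

## 6. Optimality Conditions

We can now prove the main theorem.

**Theorem 7.** *Let Assumptions 1 and 2 hold, and let $p_1\in(1/2,1)$ and $p_2\in[1/2,1)$. Let $\bar z\ge0$, $\bar z\ne0$, and $\bar\rho\ge0$. Then $(\bar z,\bar\rho)$ solves (3) if and only if $\bar\rho=f(\bar z)$ and there is $\lambda\ge0$ with*

$$\lambda\big(\varphi_1(\bar z)-p_1\big)=0,\qquad0\le\bar z\perp\nabla f(\bar z)-\lambda\nabla\varphi_1(\bar z)\ge0. \tag{9}$$

*The gradients are given by (4) and (8), and the term $\lambda\nabla\varphi_1(\bar z)$ is read as zero if $\lambda=0$. Moreover, such a solution satisfies*

$$\varphi_1(\bar z)=p_1,\qquad\lambda=\frac{\bar\rho+\bar z^\top M\bar z}{\bar z^\top\nabla\varphi_1(\bar z)}>0. \tag{10}$$

*Proof.* Put $a:=\nabla f(\bar z)$. Whenever $\bar\rho=f(\bar z)$, formula (4) gives

$$a^\top\bar z=\bar\rho+\bar z^\top M\bar z>0. \tag{11}$$

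*Necessity.* If $z\ge0$ and $\varphi_1(z)\ge p_1$, then $f(z)\ge0$ by (6), and $(z,f(z))$ is feasible by (5). Hence $\bar\rho=f(\bar z)$, and $\bar z$ minimizes $f$ among all such $z$. Theorem 5 gives $h:=\nabla\varphi_1(\bar z)=M^\top w$ with $0\ne w\ge0$. By (11), shrinking $\bar z$ slightly decreases $f$. As $\varphi_1$ is continuous at $\bar z$, this forces $\varphi_1(\bar z)=p_1$.

For $d\ge0$ and $t\in\mathbb R$, the point $\bar z+\varepsilon(d-t\bar z)$ is nonnegative for small $\varepsilon>0$. If the derivative of $f$ in the direction $d-t\bar z$ is negative, then by optimality that of $\varphi_1$ cannot be positive. That is,

$$h^\top d\le t\,h^\top\bar z\qquad\text{for all }d\ge0\text{ and }t>\frac{a^\top d}{a^\top\bar z}. \tag{12}$$

Take $d=w$ and a large $t>0$. Since $h^\top w=w^\top Mw>0$, we obtain $h^\top\bar z>0$. We may thus define $\lambda:=a^\top\bar z/h^\top\bar z>0$. Letting $t$ decrease to its lower bound in (12) gives $\lambda h^\top d\le a^\top d$ for all $d\ge0$, with equality for $d=\bar z$. This proves (9).

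*Sufficiency.* If $\lambda=0$, then (9) gives $a^\top\bar z=0$, contrary to (11). So $\lambda>0$ and $\varphi_1(\bar z)=p_1$. Hence $(\bar z,\bar\rho)$ is feasible by (5), $h:=\nabla\varphi_1(\bar z)$ exists by Theorem 5, and (9) and (11) yield (10).

Let $(z,\rho)$ be feasible. By Proposition 3, $\varphi_1\ge p_1=\varphi_1(\bar z)$ on the segment from $\bar z$ to $z$, and so $h^\top(z-\bar z)\ge0$. By (5), the convexity of $f$, and (9),

$$\rho-\bar\rho\ge f(z)-f(\bar z)\ge a^\top(z-\bar z)=\lambda h^\top(z-\bar z)+(a-\lambda h)^\top z\ge0.\qquad\square$$

**Remark 8.** We compare Theorem 7 with Theorem 20 of HS. In their statement, $z_{k_1}$ and $z$ are to be read as $\bar z$, and the factor $\Phi^{-1}(p_2)$ belongs only to the term containing $\Sigma$, as their proof makes clear. With this reading, they have the equation

$$\nabla f(\bar z)=\lambda\nabla\varphi_1(\bar z) \tag{13}$$

in place of the second condition in (9). Equation (13) always implies that condition, and the two are equivalent if $\bar z>0$. If $\bar z$ has a zero component, (13) need not hold at a solution; see Section 7.

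The wording of HS formally admits $p_2=1$. In that case no point with $\bar z\ne0$ is feasible and $f(\bar z)=+\infty$, so both sides of the equivalence are false.

**Remark 9.** The convexity input cannot be avoided, because Theorem 7 in turn implies the tangent inequality used in its proof. Let $F$ be the distribution function of $\mathcal N(0,\Sigma)$, let $F(y)\ge F(x)>1/2$, and put $w:=\nabla F(x)>0$. Choose $M=I_n$, $\mu=2x-Tw$, $p_1=F(x)$, and $p_2=1/2$, so that $\varphi_1(z)=F(\mu+z)$. For large $T$, the point $\bar z=Tw-x>0$ satisfies (9) with $\lambda=T$, and $\bar z+y-x$ is nonnegative and satisfies the first chance constraint. Hence

$$0\le f(\bar z+y-x)-f(\bar z)=Tw^\top(y-x)+\|y-x\|^2.$$

Letting $T\to\infty$ gives $\nabla F(x)^\top(y-x)\ge0$.

## 7. Case Study: A Cournot Duopoly with an Inactive Producer

Consider the Cournot model of HS with two firms and inverse demand $3-z_1-z_2$. Let the marginal costs be independent and normal, with means $2$ and $4$ and unit variances. Then

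$$M=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad\mu=\begin{pmatrix}-1\\1\end{pmatrix},\qquad\Sigma=I_2,\qquad\varphi_1(z)=\Phi(b_1(z))\,\Phi(b_2(z)).$$

Take $p_1=\Phi(1)\Phi(2)\approx0.82$ and $p_2=1/2$. At $\bar z=(1,0)^\top$, we have $b(\bar z)=(1,2)^\top$, $\varphi_1(\bar z)=p_1$, and $f(\bar z)=1$. Put $w_1:=\Phi'(1)\Phi(2)$ and $w_2:=\Phi(1)\Phi'(2)$, so that $w_1>w_2>0$. Then

$$\nabla f(\bar z)=\begin{pmatrix}3\\3\end{pmatrix},\qquad\nabla\varphi_1(\bar z)=\begin{pmatrix}2w_1+w_2\\w_1+2w_2\end{pmatrix}.$$

Formula (10) suggests $\lambda=3/(2w_1+w_2)$, for which

$$\nabla f(\bar z)-\lambda\nabla\varphi_1(\bar z)=\begin{pmatrix}0\\\lambda(w_1-w_2)\end{pmatrix}\ge0.$$

Thus (9) holds, and $(\bar z,1)$ solves (3) by Theorem 7. The two gradients are not parallel, so (13) fails for every $\lambda$. Zero components are natural in this application: three of the five firms are inactive in the solutions computed by HS.

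## 8. Conclusion

For a positive definite matrix, a regular Gaussian vector, $p_1>1/2$, and $p_2\ge1/2$, the optimality conditions of the separate model at nonzero points follow from three elementary steps. These are an inequality for lengths of intervals, a differentiation under the integral sign, and a comparison with the ray through the candidate. The last step also shows that the chance constraint is active and determines its multiplier. Optimality conditions for the joint model and the case of a random matrix are not addressed here.

## References

Brascamp, H. J. and E. H. Lieb (1976). "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation". In: *Journal of Functional Analysis* 22.4, pp. 366–389.

Chen, X. and M. Fukushima (2005). "Expected Residual Minimization Method for Stochastic Linear Complementarity Problems". In: *Mathematics of Operations Research* 30.4, pp. 1022–1038.

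Cottle, R., J. Pang, and R. Stone (2009). *The Linear Complementarity Problem*. SIAM.

Drnach, L., J. Z. Zhang, and Y. Zhao (2022). "Mediating Between Contact Feasibility and Robustness of Trajectory Optimization Through Chance Complementarity Constraints". In: *Frontiers in Robotics and AI* 8.

Hantoute, A., R. Henrion, and P. Pérez-Aros (2019). "Subdifferential characterization of probability functions under Gaussian distribution". In: *Mathematical Programming* 174, pp. 167–194. arXiv:1705.10160.

Henrion, R. and A. Möller (2012). "A Gradient Formula for Linear Chance Constraints Under Gaussian Distribution". In: *Mathematics of Operations Research* 37.3, pp. 475–488.

Henrion, R. and M. Schmidt (2026). *Chance-constrained linear complementarity problems*. WIAS Preprint No. 3265. DOI: 10.20347/WIAS.PREPRINT.3265.

Henstock, R. and A. M. Macbeath (1953). "On the measure of sum-sets. (I) The theorems of Brunn, Minkowski, and Lusternik". In: *Proceedings of the London Mathematical Society* (3) 3, pp. 182–194.

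Huang, Y., E. Lutwak, D. Yang, and G. Zhang (2016). "Geometric measures in the dual Brunn–Minkowski theory and their associated Minkowski problems". In: *Acta Mathematica* 216, pp. 325–388.

Kataoka, S. (1963). "A Stochastic Programming Model". In: *Econometrica* 31, pp. 181–196.

Mulgund, A. (2026). *Stochastic Domination of Gaussian Maxima by the Regular Simplex*. arXiv:2609.28452.

Prékopa, A. (1995). *Stochastic Programming*. Dordrecht: Kluwer.

Royset, J. O. and E. Polak (2007). "Extensions of stochastic optimization results to problems with system failure probability functions". In: *Journal of Optimization Theory and Applications* 133, pp. 1–18.

van Ackooij, W. and R. Henrion (2017). "(Sub-)Gradient formulae for probability functions of random inequality systems under Gaussian distribution". In: *SIAM/ASA Journal on Uncertainty Quantification* 5, pp. 63–87.

Xie, Y. and U. V. Shanbhag (2016). "On Robust Solutions to Uncertain Linear Complementarity Problems and their Variants". In: *SIAM Journal on Optimization* 26.4, pp. 2120–2159.
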